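# The Statistical Price of a Positive Gap: SMO Is Not an Optimal Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact hard margin support vector machine (SVM) learns halfspaces in $\mathbb R^d$ from $\ell$ examples at the optimal rate $d/\ell$. We show that sequential minimal optimization (SMO) loses this property at every stopping tolerance $\varepsilon\in(0,1]$. For $d\ge9$ and $\ell\ge cd\ln^2\ell$ we construct a separable distribution on which, with probability at least $1/8$, the exact SVM makes no error, while every iterate of SMO has error $\Omega(d\ln(\ell/d)/\ell)$ with every offset. This holds for maximal violating pairs and for second order selection, in exact arithmetic and without shrinking, and it covers stopping by the duality gap. For maximal violating pairs in fixed dimension $d\ge 9$ we also find the worst case error at radius-margin ratio $\Gamma$. Its order is $\ln(\min\{\varepsilon\Gamma^2,\ell\})/\ell$ once this minimum exceeds a constant.

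## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$ be drawn independently from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. The linear $L1$-SVM solves

$$\min_{w,b,\xi}\ \frac12\|w\|^2+C\sum_{i=1}^\ell\xi_i\quad\text{s.t.}\quad \xi_i\ge0,\quad y_i(\langle w,x_i\rangle+b)\ge1-\xi_i, \tag{1}$$

where $C=\infty$ stands for the hard margin case $\xi=0$. Decomposition methods such as SMO [14] put $w(\alpha):=\sum_iy_i\alpha_ix_i$ and work on the dual

$$\min_\alpha\ W(\alpha):=\frac12\|w(\alpha)\|^2-\sum_{i=1}^\ell\alpha_i\quad\text{s.t.}\quad y\cdot\alpha=0,\quad 0\le\alpha_i\le C. \tag{2}$$

They stop at an approximate solution, so one has to ask which bounds on

$$\operatorname{err}(w,b):=P\big(y(\langle w,x\rangle+b)\le0\big)$$

carry over from the exact solution to the computed one.

Improving on [9], List, Hush, Scovel and Steinwart [12] showed that the usual dual stopping criteria are primal optimality bounds. The duality gap $G(\alpha)$ bounds the primal suboptimality, and a maximal violation of $\varepsilon$ implies $G(\alpha)\le C\ell\varepsilon$. Every oracle inequality for approximate minimizers of (1) therefore applies to SMO.

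A sharper guarantee has since been found for the exact solution. On separable data the classical bound for a halfspace without training errors is $O(d\ln(\ell/d)/\ell)$ [2]. Bousquet, Hanneke, Moran and Zhivotovskiy [3] proved that the hard margin SVM has error $O(d/\ell)$ with high probability, which is optimal among all learners. See [6, 7] for analogous bounds in terms of the margin. One might expect from [12] that SMO inherits the optimal rate if $\varepsilon$ tends to zero fast enough with $\ell$.

We show that it does not. No positive tolerance chosen as a function of $d$, $\ell$ and $C$ removes the logarithm, even if an oracle picks the offset and the best iterate of the run. For maximal violating pairs in fixed dimension $d\ge9$ we also determine which tolerance does remove it. If $\Gamma$ bounds the ratio of radius to margin, then $\varepsilon=O(\Gamma^{-2})$ is necessary and sufficient for a worst case error of order $1/\ell$ as $\ell\to\infty$.

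Logarithmic lower bounds for badly chosen consistent classifiers are well known. See [1], and [5, 11] for halfspaces. We borrow the usual idea behind them, which is that some points of mass about $\ln(\ell/d)/\ell$ are missing from the sample. Such arguments exhibit a bad classifier after looking at the sample. In contrast, we have to show that a fixed deterministic algorithm, started at zero, finds the missing points by itself and keeps misclassifying them. The closest result in this spirit is the suboptimality of AdaBoost [8], where the construction can also choose the weak learner. The convergence rates for SMO in [13] concern the objective value and do not address this question.

Section 2 fixes the algorithms and derives an upper bound from [3]. Section 3 contains our main results, the two lower bounds.

## 2 Stopping criteria and generalization

Throughout, $c$ denotes positive universal constants. We call $P$ *$\Gamma$-separable* if there are $R$, $w_0$, $b_0$ with $R\|w_0\|\le\Gamma$ such that almost surely $\|x\|\le R$ and $y(\langle w_0,x\rangle+b_0)\ge1$.

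### 2.1 The algorithms

For feasible $\alpha$ let $F_i:=y_i\nabla W(\alpha)_i=\langle w(\alpha),x_i\rangle-y_i$ and

$$I_{top}:=\{i\mid(\alpha_i<C,\,y_i=-1)\vee(\alpha_i>0,\,y_i=1)\},$$
$$I_{bot}:=\{i\mid(\alpha_i<C,\,y_i=1)\vee(\alpha_i>0,\,y_i=-1)\}.$$

The *maximal violation* and the midpoint offset are

$$\nu(\alpha):=\max_{I_{top}}F_i-\min_{I_{bot}}F_i,\qquad b(\alpha):=-\frac12\Big(\max_{I_{top}}F_i+\min_{I_{bot}}F_i\Big).$$

*SMO with tolerance $\varepsilon$* starts at $\alpha=0$. While $\nu(\alpha)>\varepsilon$, it picks $i\in I_{bot}$ with minimal $F_i$. Among the $j\in I_{top}$ with $F_j>F_i$ it then maximizes one of two quantities:

- $F_j-F_i$, which gives the *maximal violating pair (MVP) rule*;
- $(F_j-F_i)/\|x_i-x_j\|$, which gives the *second order rule* of LIBSVM [4].

Ties are broken by an order on the indices that is fixed in advance. The algorithm adds $y_i\theta$ to $\alpha_i$ and $-y_j\theta$ to $\alpha_j$, where $\theta$ is the largest feasible step length not exceeding $(F_j-F_i)/\|x_i-x_j\|^2$. Hence

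$$w_{\rm new}=w+\theta(x_i-x_j),\qquad W_{\rm new}\le W-\frac\theta2(F_j-F_i). \tag{3}$$

Both variants terminate [10, 4]. We assume exact arithmetic and no shrinking.

**Lemma 1.** *Suppose $y_i(\langle w_0,x_i\rangle+b_0)\ge1$ for all $i$. Then every feasible $\alpha$ with $W(\alpha)\le0$ satisfies $\sum_i\alpha_i\le2\|w_0\|^2$.*

*Proof.* Put $A:=\sum_i\alpha_i$. Then $A\le\langle w(\alpha),w_0\rangle\le\sqrt{2A}\,\|w_0\|$. □

Consequently, for $C>2\|w_0\|^2$ the run of SMO and the solution of (1) are the same as for $C=\infty$.

### 2.2 An upper bound

A *stable compression scheme of size $m$* selects at most $m$ examples and computes a classifier from them, in such a way that deleting unselected examples does not change the classifier. We use the following result of [3], stated for arbitrary label sets in [6]. If $\ell>2m$, then with probability at least $1-e^{-\tau}$ the classifier either makes a training error or has error at most

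$$\frac{2(m\ln4+\tau)}{\ell-2m}. \tag{4}$$

By Carathéodory's theorem, the hard margin solution $(w^*,b^*)$ is determined in this stable way by at most $d+1$ support vectors.

**Theorem 1.** *Let $P$ be $\Gamma$-separable, $C=\infty$, $\varepsilon\in(0,1]$ and $\tau\ge1$. With probability at least $1-e^{-\tau}$ the following holds. If both labels occur in the sample, then every feasible $\alpha$ with $\nu(\alpha)\le\varepsilon$ satisfies*

$$\operatorname{err}(w(\alpha),b(\alpha))\le\frac c\ell\Big(d\ln\big(2+\min\{\varepsilon\Gamma^2,\ell/d\}\big)+\tau\Big).$$

*Proof.* We may assume $\ell>4(d+1)$. Write $f=\langle w,\cdot\rangle+b$ with $w=w(\alpha)$ and $b=b(\alpha)$, and let $f^*$ be the exact solution with dual point $\alpha^*$. Put $m_i:=y_if(x_i)$ and $m_i^*:=y_if^*(x_i)$. Then $m_i\ge1-\varepsilon/2$ for all $i$, and $m_i\le1+\varepsilon/2$ if $\alpha_i>0$. In particular $f$ makes no training error, and the bound with $\ell/d$ follows from [2].

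Since $\|w\|^2=\sum_i\alpha_im_i$, Lemma 1 applies to $\alpha$ as well as to $\alpha^*$. It gives

$$\|w-w^*\|^2=\sum_i(\alpha_i-\alpha_i^*)(m_i-m_i^*)\le\frac\varepsilon2\sum_i(\alpha_i+\alpha_i^*)\le2\varepsilon\|w_0\|^2 .$$

Thus $R\|w-w^*\|\le r:=\Gamma\sqrt{2\varepsilon}$. Evaluating $f-f^*$ at one support vector of $f^*$ from each class gives $|b-b^*|\le r+1$. Hence there is a fixed set of at most $(c(2+r))^{d+1}$ affine functions, one of which approximates $f-f^*$ within $1/8$ on the ball of radius $R$.

For each $h$ in this set, predict $\operatorname{sign}(f^*+h)$ where $|f^*+h|>1/4$, and the label $0$ elsewhere. This is a stable compression scheme of size $d+1$. For the approximating $h$ it makes no training error, and it errs wherever $f$ does. Now (4) and a union bound over $h$ give the bound with $\varepsilon\Gamma^2$. □

## 3 Lower bounds for SMO

The first lower bound matches Theorem 1 in $d$ and $\ell$.

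**Theorem 2.** *Let $d\ge9$, $\ell\ge\max\{2,cd\ln^2\ell\}$, $\varepsilon\in(0,1]$ and $C\in(0,\infty]$. There is a finitely supported $(\ell/\varepsilon)^c$-separable distribution for which the following holds with probability at least $1/8$. The solution of (1) has error zero. Under either selection rule, every iterate $\alpha$ of SMO with tolerance $\varepsilon$, including the last, satisfies*

$$\inf_{b\in\mathbb R}\operatorname{err}(w(\alpha),b)\ge\frac{d\ln(\ell/d)}{520\,\ell}.$$

**Corollary 1.** *Let $d$ and $\ell$ be as in Theorem 2, $C<\infty$ and $\varepsilon_P>0$. The same lower bound holds, for a suitable separable distribution, if SMO is stopped as soon as $G(\alpha)\le\varepsilon_P$.*

*Proof.* The proof of [12, Lemma 8] shows $G(\alpha)\le C\ell\max\{\nu(\alpha),0\}$. So the run ends no later than the run with tolerance $\min\{1,\varepsilon_P/(C\ell)\}$. □

The second lower bound matches Theorem 1 in $\varepsilon$, $\Gamma$ and $\ell$ when $d$ is fixed.

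**Theorem 3.** *Let $d\ge9$, $\varepsilon\in(0,1]$, $C\in(0,\infty]$ and $H:=\min\{\varepsilon\Gamma^2,\ell\}\ge c$. There is a finitely supported $\Gamma$-separable distribution for which the following holds with probability at least $1/8$. The solution of (1) has error zero, while the last iterate $\alpha$ of SMO with the MVP rule and tolerance $\varepsilon$ satisfies*

$$\inf_{b\in\mathbb R}\operatorname{err}(w(\alpha),b)\ge\frac{\ln H}{c\,\ell}.$$

It suffices to treat $C=\infty$. Indeed, multiplying all inputs by a factor divides the hard margin dual iterates by its square. It leaves the $F_i$, the selected pairs, the errors and $\Gamma$ unchanged, and a large factor ensures $C>2\|w_0\|^2$.

Both theorems come from one construction. SMO is made to zigzag in a plane, and this zigzag serves as a clock. At each tick SMO selects one particular rare point, or a backup if that point is missing from the sample. The backups leave a trace in $w$. Guided by this trace, SMO then takes a few very long steps that misclassify the missing points. Undoing these steps would gain too little per unit of step length to be possible while $\nu(\alpha)>\varepsilon$.

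### 3.1 The distribution

**Parameters.** Fix integers $k\ge1$ and $N\ge3$, and put $n:=kN$ and $\delta:=n^{-c_1}$. We use two settings:

- **(A)** $V:=2000N^5$, $\ s:=n^{-c_2}\varepsilon$, $\ s_0:=s^3$, with either rule.
- **(B)** $k=1$, $\ V:=1$, $\ s:=n^{-c_2}\sqrt\varepsilon$, $\ s_0:=s$, with the MVP rule.

From now on, $O(a)$ denotes a term of size at most $n^ca$, and $O_\delta(a)$ a term of size at most $(n/\delta)^ca$. Here $c$ does not depend on $c_1$ or $c_2$. We choose the universal constant $c_1$ so large that all terms $O(\delta)$ below are negligible against the fixed powers of $1/n$ with which they are compared. We then choose $c_2$ so large that all terms $O_\delta(s)$ are at most $\delta^4$.

We write $\mathbb R^{5k+4}$ as the orthogonal sum of a plane $E$, of $k$ copies $T_1,\dots,T_k$ of $\mathbb R^4$, and of the lines spanned by unit vectors $e_*,e_0,e_1,\dots,e_k$. Let $z_0:=s_0e_0$.

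**The clock.** Put $\lambda:=1+1/n$ and $r_t:=V\lambda^{n-t+1/2}$. Then

$$r_1<2.8\,V,\qquad r_n\ge V\Big(1+\frac1{3n}\Big),\qquad 0.8\,V\le r_{n+1}\le V\Big(1-\frac1{3n}\Big), \tag{5}$$

and any two of $r_1,\dots,r_n$ differ by at least $1/n$.

Choose unit vectors $a_1,a_2\in E$ with $\langle a_1,a_2\rangle=-1/\lambda$. Let $(a_t,\beta_t):=(a_1,r_1)$ for odd $t$ and $(a_t,\beta_t):=(a_2,0)$ for even $t$. For $u\in E$ put $\rho_t(u):=\beta_t-\langle u,a_t\rangle$. The points $u_t:=\sum_{t'\le t}r_{t'}a_{t'}$, with $u_0=0$, satisfy

$$\rho_t(u_{t-1})=r_t,\qquad\rho_{t+1}(u_{t-1})=0 .$$

So $u_t$ is the orthogonal projection of $u_{t-1}$ onto the line $\{\rho_t=0\}$. For $1\le t\le n$ define

$$z_t:=(1+2\delta r_t)(a_t-\beta_tz_0)+(1+\delta r_t^2)z_0 .$$

If $\langle w,z_0\rangle=1$ and $w$ has component $u$ in $E$, then

$$1-\langle w,z_t\rangle=\varphi_t(u):=\rho_t(u)+\delta\rho_t(u)^2-\delta\big(\rho_t(u)-r_t\big)^2. \tag{6}$$

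Finally, let $\bar u\in E$ solve $\rho_1(\bar u)=\rho_2(\bar u)=-1$. Then $\bar u=O(1)$ and $\varphi_t(\bar u)=-1+O(\delta)$.

**The traces.** Write $t=(g-1)N+i$ with $1\le i\le N$, and call $i$ the position of $t$ in *block* $g$. In $T_g$ define

$$v_{g,0}:=(1,0,0,0),\qquad v_{g,j}:=(1,1,j,j^2)\quad(1\le j\le N),$$
$$p_t:=(0,\,5i^2-1,\,-10i,\,5),\qquad q_t:=M(p_t+v_{g,0}),\qquad M:=16N^3 .$$

Put $h_i(0):=0$ and $h_i(j):=5(i-j)^2-1$ for $j\ge1$. Then

$$\langle p_t,v_{g,j}\rangle=h_i(j),\qquad\langle q_t,v_{g,j}\rangle=M(h_i(j)+1)\in[0,80N^5]. \tag{7}$$

For $1\le g\le k$ and $0\le j\le N$ let

$$V_g:=V\Big(1+\frac{k-g}{4nk}\Big),\qquad z_{g,j}:=se_g+\frac{5s^2}{\delta^2V_g}\,v_{g,j}+(1-V_g)z_0 .$$

The last term vanishes in setting (B) and is $O(s^3)$ in setting (A).

**The atoms.** The atoms of $P$ are grouped around *sites*. These are the origin, the points $o_t:=4te_*$ for $1\le t\le n$, and points $o_{g,j}$ which run through the next $k(N+1)$ multiples of $4e_*$.

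| atom | input | label |
|---|---|---|
| start pair | $\pm z_0$ | $\pm1$ |
| probe $t$ | $o_t+z_t+\delta^2(p_t-z_0)$ | $+1$ |
| backup $t$ | $o_t+z_t+\delta^2q_t$ | $+1$ |
| partner $t$ | $o_t-z_t$ | $-1$ |
| guard $t$ | $o_t+z_t-4z_0$ | $-1$ |
| memory pair $(g,j)$ | $o_{g,j}\pm z_{g,j}$ | $\pm1$ |

We call the atoms at $o_1,\dots,o_n$ *clock atoms*. Two atoms have distance at most $3$ if they share a site, and at least $4$ otherwise. All inputs have norm at most some $R=O(1)$.

Each probe has mass $\pi$, defined by $(1-\pi)^\ell=1/(2N)$. Every other atom outside the start pair has mass $1/(1000n)$, and the two start atoms share the rest equally. We assume

$$\ell\ge c_0\,n\ln n \tag{8}$$

for a large universal constant $c_0$. Then $\ln(2N)/(2\ell)\le\pi\le1/(1000n)$. In particular, every atom has mass at least $\pi$.

A sample is *regular* if it contains all atoms except possibly some probes, and if its first positive and first negative example in the tie-breaking order are start atoms. A block is *marked* if exactly one of its probes is missing. Let $j(g)$ be the position of that probe if block $g$ is marked, and $j(g):=0$ otherwise. Thus $h_i(j(g))\ge0$ whenever the probe at position $i$ of block $g$ is in the sample.

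### 3.2 The exact solution

**Lemma 2.** *$P$ is $O(1/s_0)$-separable. On a regular sample the hard margin solution has error zero.*

*Proof.* Put $\zeta_g:=z_{g,0}+(V_g-1)z_0$ and

$$\tilde w:=\frac{z_0}{s_0^2}+\sum_gV_g\frac{\zeta_g}{\|\zeta_g\|^2}.$$

Since $\langle v_{g,0},v_{g,j}\rangle=1$ for all $j$, we have $\langle\tilde w,z_0\rangle=\langle\tilde w,z_{g,j}\rangle=1$. Moreover $\langle\tilde w,p_t\rangle=0$ and $\langle\tilde w,q_t\rangle\ge0$. By (6), $\langle\tilde w+\bar u,z_t\rangle=2+O(\delta)$. Hence $\tilde w+\bar u$ with offset zero has margin at least $1$ on every atom. Its norm is $O(1/s_0)$, which proves the first claim.

Let $(w^*,b^*)$ be the solution on a regular sample. Then $\|w^*\|^2\le\|\tilde w\|^2+\|\bar u\|^2$. Adding the two constraints of a pair gives $\langle w^*,z_0\rangle\ge1$ and $\langle w^*,z_{g,0}\rangle\ge1$. As $\tilde w$ is a nonnegative combination of $z_0$ and the $z_{g,0}$, this yields $\langle w^*,\tilde w\rangle\ge\|\tilde w\|^2$. Therefore

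$$\|w^*-\tilde w\|\le\|\bar u\|=O(1).$$

Put $\omega(o):=\langle w^*,o\rangle+b^*$. For a start or memory pair $o\pm z$, the constraints give $|\omega(o)|\le\langle w^*,z\rangle-1=O(s)$. Each $o_t$ lies between two such sites, so $\omega(o_t)=O(s)$. The constraint of partner $t$ gives $\langle w^*,z_t\rangle\ge1+\omega(o_t)$. Hence probe $t$ has margin at least

$$1+2\omega(o_t)+\delta^2\langle w^*,p_t-z_0\rangle=1+O(\delta^2)>0 .$$

All other atoms are in the sample. □

### 3.3 The first iterations

Define the *deficit* of an example by $D(x,y):=1-y\langle w,x\rangle$, so that $F_i=-y_iD(x_i,y_i)$. We omit the label when it is clear.

**Lemma 3.** *Let $x^+$ and $x^-$ be a positive and a negative atom of the sample, at a common site where all coefficients are zero. Suppose that:*

1. *each of $x^\pm$ has deficit above $V/2$ and is the only atom of maximal deficit in its class in the sample;*
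2. *every example with $\alpha_i>0$ has deficit above $-V/2$;*
3. *the guard at this site, if there is one, has deficit below $-D(x^+)$.*

*Then SMO does not stop, both rules select copies of $x^+$ and $x^-$, and*

$$\theta=\frac{D(x^+)+D(x^-)}{\|x^+-x^-\|^2}.$$

*Proof.* By 1 and 2, $F$ is minimal on $I_{bot}$ exactly at the copies of $x^+$, and maximal on $I_{top}$ exactly at the copies of $x^-$. The violation exceeds $V\ge\varepsilon$. The positive examples at this site are not in $I_{top}$, and by 3 the guard forms no violating pair with $x^+$. Examples at other sites are farther from $x^+$ than $x^-$ is. So the second order rule also selects $x^-$. Both coefficients increase, so the step is not clipped. □

We shall compare the iterates with the vector

$$\bar w:=\frac{e_0}{s_0}+\bar u+\sum_{g=1}^k\Big(\frac{V_g}{s}e_g+\frac5{\delta^2}v_{g,j(g)}\Big).$$

**Lemma 4.** *On a regular sample SMO makes at least $n+k+1$ steps. The iterate $\alpha'$ after these steps satisfies $w(\alpha')-\bar w=O(1)$, and its coefficients on the clock atoms sum to at most $3nV$. In setting (A), every earlier iterate has error at least $k\pi$ with every offset.*

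*Proof.* At $\alpha=0$ we have $F_i=-y_i$. By regularity, both rules select the start pair, which gives $w=e_0/s_0$. All steps considered below stay within one site, so $w$ remains orthogonal to $e_*$.

*The clock steps.* We show by induction on $t=1,\dots,n$ that step $t+1$ selects partner $t$ together with probe $t$, or with backup $t$ if the probe is missing, and that its length $\theta_t$ lies in $[V/2,3V/2]$. We also show that the component $u$ of $w$ in $E$ is then $u_t+O(\delta)$.

Before step $t+1$, the hypothesis gives $\langle w,z_0\rangle=1+O(s^2)$, and the components of $w$ in the spaces $T_g$ are $O(\delta^2)$. By (6), uniformly in $t$ and $t'$, the deficits are as follows.

| atom | deficit |
|---|---|
| start pair | $O(s^2)$ |
| probe $t'$ | $\varphi_{t'}(u)+\delta^2+O(\delta^4)$ |
| backup $t'$, partner $t'$ | $\varphi_{t'}(u)+O(\delta^4)$ |
| guard $t'$ | $-2-\varphi_{t'}(u)+O(\delta^4)$ |
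| memory pair $(g,j)$ | $V_g+O_\delta(s^2)$ |

We have $\rho_t(u)=r_t+O(\delta)$ and hence $\varphi_t(u)=r_t+O(\delta)$. If $t'-t$ is odd, then $\varphi_{t'}(u)=O(\delta)$. If $t'-t$ is even and nonzero, then $\rho_{t'}=\rho_t$, so

$$\varphi_t(u)-\varphi_{t'}(u)=\delta\big((r_t-r_{t'})^2+O(\delta)\big)\ge\frac\delta{2n^2}.$$

By (5) we also have $r_t-V_g\ge1/(12n)$. Thus Lemma 3 applies to the claimed pair. It gives $\theta_t=r_t/2+O(\delta)\in[V/2,3V/2]$.

The step adds $(\rho_t(u)+O(\delta))a_t$ to $u$. Since $|\rho_t(u)|\le3V$, the error term here is bounded independently of $t$. Up to this error the step is the projection onto $\{\rho_t=0\}$. Projections are nonexpansive, so the at most $n$ errors accumulate only additively. This completes the induction.

*The trace in block $g$.* Let $M_t:=M$ if probe $t$ is missing, and $M_t:=1$ otherwise. After the clock steps, (7) gives for $j\ge1$

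$$\langle w,v_{g,j}-v_{g,0}\rangle=\delta^2\sum_{i=1}^N\theta_tM_th_i(j),\qquad t=(g-1)N+i. \tag{9}$$

Here $h_j(j)=-1$, and $4\le h_i(j)\le5N^2$ for $i\ne j$. If $j$ is the position of the only missing probe of the block, the sum is at most $-MV/2+15N^3V/2<0$. Otherwise some position $i\ne j$ has a weight $M_t$ at least as large as that of position $j$. The sum is then positive, because $4\cdot V/2>3V/2$. So $j(g)$ is the unique minimizer of $\langle w,v_{g,j}\rangle$ over $0\le j\le N$.

*The memory steps.* We show by induction on $g=1,\dots,k$ that step $n+1+g$ selects the memory pair $(g,j(g))$ and adds to $w$ the vector

$$\frac{V_g}se_g+\frac5{\delta^2}v_{g,j(g)}+O_\delta(s). \tag{10}$$

Such a step changes only the components along $e_0$, $e_g$ and $T_g$, and it preserves $\langle w,z_0\rangle=1+O(s^2)$. Before step $n+1+g$ the situation is therefore as follows.

- The start pair and the memory pairs of the blocks $g'<g$ have deficit $O_\delta(s^2)$.
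- A memory pair $(g',j)$ with $g'\ge g$ has deficit $V_{g'}+O_\delta(s^2)$. This deficit depends on $j$ only through a negative multiple of $\langle w,v_{g',j}\rangle$. Since consecutive $V_{g'}$ differ by at least $1/(4n^2)$, it is largest exactly for $(g,j(g))$.
- Earlier memory steps have lowered the deficit of each probe or backup in the sample by an amount in $[0,400N^5]$, up to $O(\delta^4)$. This follows from (7) and the definition of $j(g')$. In setting (B) there is no earlier memory step. Hence, by (5), all clock atoms of the sample have deficit below $V-1/(4n)$, and all but the guards have deficit above $-V/2$. The guards have coefficient zero.

So Lemma 3 applies to the pair $(g,j(g))$. With $z:=z_{g,j(g)}$, the step adds $(V_g+O_\delta(s^2))\,z/\|z\|^2$ to $w$. As $\|z\|^2=s^2(1+O_\delta(s^2))$, this is (10).

Summing all steps gives $w(\alpha')-\bar w=u_n-\bar u+O(\delta)=O(1)$. The clock coefficients sum to $2\sum_t\theta_t\le3nV$.

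*The earlier iterates in setting (A).* For $w=0$, every offset misclassifies a start atom. After each of the steps $1,\dots,n+k$, we have $\varphi_t(u)\ge r_{n+1}-O(\delta)$ for all $t$ of one parity. For these at least $\lfloor n/2\rfloor\ge k$ indices, the deficits of backup $t$ and partner $t$ sum to more than $V-400N^5>2$. This means that $\langle w,\cdot\rangle$ is smaller at the backup than at the partner. Every offset therefore misclassifies one of the two. □

### 3.4 The remaining iterations

After step $n+k+1$ we no longer follow the individual steps. The tolerance alone keeps the iterates close to $\bar w$.

**Lemma 5.** *On a regular sample, let $\alpha$ be $\alpha'$ or any later iterate. Then $w(\alpha)-\bar w=O(1)$. With every offset, the error of $w(\alpha)$ is at least $\pi$ times the number of marked blocks.*

*Proof.* Put $\bar m_i:=y_i\langle\bar w,x_i\rangle$. We have $\bar m_i=1$ on the start pair and $\bar m_i=1+O_\delta(s^2)$ on the memory pairs. By (6), partners and guards have $\bar m_i=2+O(\delta)$. By (7), the probes and backups in the sample have $\bar m_i=2+O(\delta)$ plus a term in $[0,400N^5]$. Thus $1\le\bar m_i=O(1)$ on all clock atoms of the sample.

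Expanding the square shows that for all dual points

$$W(\alpha)+\frac12\|\bar w\|^2=\frac12\|w(\alpha)-\bar w\|^2+\sum_i\alpha_i(\bar m_i-1). \tag{11}$$

Let $\Lambda$ be the total length of those steps between $\alpha'$ and $\alpha$ that involve a memory atom. The memory coefficients change by at most $2\Lambda$ in total.

We claim that the pair selected in such a step has $F_j-F_i\ge\eta$, where $\eta:=\varepsilon$ for the MVP rule and $\eta:=\varepsilon s/R$ for the second order rule. The first case holds because SMO has not stopped. In the second case, comparison with the maximal violating pair gives $(F_j-F_i)/\|x_i-x_j\|\ge\varepsilon/(2R)$, and a memory atom has distance at least $2s$ from every other atom.

By (3) it follows that $W(\alpha)\le W(\alpha')-\eta\Lambda/2$. Apply (11) to $\alpha$ and $\alpha'$, and drop the nonnegative clock terms of $\alpha$. We obtain

$$\frac12\|w(\alpha)-\bar w\|^2\le\frac12\|w(\alpha')-\bar w\|^2+\sum_{i\text{ clock}}\alpha_i'(\bar m_i-1)+\Big(O_\delta(s^2)-\frac\eta2\Big)\Lambda .$$

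In both settings $s^2/\eta\le Rn^{-c_2}$, so the last bracket is negative for large $c_2$. The other two terms are $O(1)$ by Lemma 4. This proves the first claim.

Now let $x$ be the missing probe $t$ of a marked block, and let $\hat x$ be guard $t$. Then

$$x-\hat x=\delta^2p_t+(4-\delta^2)z_0=O(\delta^2),\qquad\langle\bar w,x-\hat x\rangle=-5+4-\delta^2 .$$

Hence $\langle w(\alpha),x-\hat x\rangle=-1+O(\delta^2)<0$. Since $x$ is positive and $\hat x$ is negative, every offset misclassifies one of them. □

### 3.5 Proofs of the theorems

**Lemma 6.** *Under (8), with probability at least $1/8$ the sample is regular and at least $k/10$ blocks are marked.*

*Proof.* There are at most $7n$ atoms other than probes. One of them is missing with probability at most $7ne^{-\ell/(1000n)}\le0.01$. The atoms outside the start pair have total mass at most $0.007$, and each start atom has mass at least $0.49$. So the first example of some class fails to be a start atom with probability at most $0.015$.

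A given probe is missing with probability $1/(2N)$. Two given probes are both missing with probability $(1-2\pi)^\ell\le1/(4N^2)$. A block is therefore marked with probability at least

$$N\Big(\frac1{2N}-\frac{N-1}{4N^2}\Big)\ge\frac14 .$$

The fraction of marked blocks lies in $[0,1]$, so it is at least $1/10$ with probability at least $(1/4-1/10)/(9/10)=1/6$. Finally, $1/6-0.025>1/8$. □

On the event of Lemma 6, the exact solution has error zero by Lemma 2. By Lemmas 4 and 5,

$$\inf_b\operatorname{err}(w(\alpha),b)\ge\frac{k\pi}{10}\ge\frac{k\ln(2N)}{20\,\ell} \tag{12}$$

holds for every iterate in setting (A), and for the last iterate in setting (B).

*Proof of Theorem 2.* Use setting (A) with $k:=\lfloor(d-4)/5\rfloor\ge d/13$ and $N:=\lceil\sqrt{\ell/k}\,\rceil$. Then $n\le2\sqrt{k\ell}$, so $\ell\ge cd\ln^2\ell$ with large $c$ implies $N\ge3$, $n\le\ell$ and (8). Since $\ln(2N)\ge\frac12\ln(\ell/d)$, the bound follows from (12). By Lemma 2 and $s_0=(n^{-c_2}\varepsilon)^3$, the distribution is $(\ell/\varepsilon)^c$-separable. □

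*Proof of Theorem 3.* Use setting (B), which needs nine dimensions. By Lemma 2, the distribution is $(N^{c_3}/\sqrt\varepsilon)$-separable for a universal constant $c_3\ge1$. Take $N:=\lfloor H^{1/(2c_3)}\rfloor$. Then $N^{c_3}/\sqrt\varepsilon\le\Gamma$ and $N\le\sqrt\ell$. If $H$ exceeds a universal constant, then $N\ge3$ and (8) holds. Since $\ln(2N)\ge(\ln H)/(2c_3)$, the bound follows from (12). □

## 4 Conclusion and Open problems

The optimality bounds of [12] transfer to SMO every guarantee that holds for all approximate minimizers. We have shown that the optimal rate of the exact SVM lies beyond this approach. A better analysis cannot recover it either, since the iterates themselves attain the order of the classical bound for consistent halfspaces. In the hard margin case, a tolerance of order $\Gamma^{-2}$ restores the optimal rate. These are worst case statements: our distributions depend on $\ell$ and $\varepsilon$, and the exponents in their conditioning are large.

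Theorems 1 and 3 differ by a factor $d$, and we do not know the exact joint dependence on $d$ and $\varepsilon\Gamma^2$. It is also open whether $\Gamma^{-2}$ is the critical tolerance for the second order rule, and whether the lower bounds persist with shrinking or for $2\le d\le8$. Finally, our examples have large $\Gamma$. They leave open whether SMO attains the dimension free rate $\Gamma^2/\ell$ uniformly in the tolerance.
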